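\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Risk}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[S-Gini indices from per capita incomes]{Limits of inference for S-Gini indices from per capita incomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well the inequality of individual incomes can be estimated from the per capita incomes of $n$ groups of $m$ people. Incomes are non-negative, independent and identically distributed, with a density and a bounded coefficient of variation. For fixed $m\ge2$, the minimax error for the Gini index has order $n^{-1/2}$ if $m=2$ and $n^{-1/m}/\log n$ if $m\ge3$. For every other S-Gini index of order $\nu>1$ it has order $1/\log n$. The same logarithmic rate holds for every rank-dependent index with a Lipschitz weight that is not a multiple of the Gini index. When the group size grows, uniformly consistent estimation of any of these indices is possible if and only if $m=o((\log n)^3)$. The lower bounds hold in every neighbourhood, in a weighted $L^1$ metric, of every income density with finite variance.
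\end{abstract}
\maketitle

\section{Introduction}
The Gini index is the member $\nu=2$ of the S-Gini family $R_\nu$, in which the order $\nu>1$ sets the weight given to the poor (Donaldson and Weymark, 1980; Yitzhaki, 1983). With a sample of individual incomes, the choice of $\nu$ has little effect on the statistical theory. Zitikis and Gastwirth (2002) and Barrett and Donald (2009) established root-$n$ normal limits for plug-in estimators. Sreelakshmi, Kattumannil and Sen (2017) constructed jackknife empirical likelihood intervals for integer $\nu$, assuming only a finite second moment and non-degeneracy. They applied them, with $\nu=3$, to the per capita incomes of the states of the United States.

Those intervals describe inequality between states. We ask how far such inference can be extended to the individuals behind the per capita figures. We work in the simplest model, where each of $n$ figures is the average of $m$ independent incomes from one distribution. Lower bounds in this model also apply to any larger model that contains it.

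In the income literature, grouped data usually means data tabulated by income bracket (Gastwirth, 1972), which is a different problem. The closest earlier work concerns density estimation from sums. Linton and Whang (2002) took an $m$-th root of the empirical characteristic function. Meister (2007) obtained minimax rates under two-sided bounds on the characteristic function, and showed that a density on the real line need not be identified when this function has zeros. Duval and Kappus (2016) treated wider classes of non-vanishing characteristic functions, with polynomial or logarithmic rates according to the assumed lower envelope. They also noted that the density is lost as $m\to\infty$; Duval (2014) studied a similar loss for compound Poisson processes. To our knowledge, neither the optimal rates for inequality indices nor the admissible growth of $m$ under a moment condition has been determined.

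We settle both questions, with no assumption on the characteristic function. For densities with bounded coefficient of variation and fixed $m$, the minimax absolute error has the following exact order.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $m=2$ & $m\ge3$\\ \hline
Gini index $R_2$ & $n^{-1/2}$ & $n^{-1/m}/\log n$\\ \hline
$R_\nu$ with $\nu>1$, $\nu\ne2$ & $1/\log n$ & $1/\log n$\\ \hline
\end{tabular}
\end{center}
Thus averaging incomes in pairs keeps the root-$n$ rate for $R_2$ and destroys every polynomial rate for $R_3$. The result characterizes the Gini index: among rank-dependent indices with Lipschitz weights, only its multiples can be estimated faster than $1/\log n$. For growing groups and the same class of densities, all these indices share one threshold for uniform consistency, namely $m=o((\log n)^3)$.

Section 2 gives the estimators and their error bounds. Section 3 proves the matching lower bounds and a consequence for confidence intervals. Section 4 treats large groups, and Section 5 concludes.

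\section{Estimation of relative S-Gini indices from per capita incomes}
We first define the indices and the model. Let $w\not\equiv0$ be a function on $[0,1]$ with Lipschitz constant $K$ and $w(0)=w(1)=0$. For a distribution $F$ on $\mathbb R$ with finite mean $\mu(F)$ and survival function $\bar F$, put
\[
A_w(F)=\int_{\mathbb R}w(\bar F(x))\,dx .
\]
This functional is translation invariant and homogeneous of degree one. For an income distribution, the relative index is $I_w(F)=A_w(F)/\mu(F)$; compare Mehran (1976). The weight $w(s)=s-s^\nu$, $\nu>1$, gives the absolute and relative S-Gini indices $S_\nu$ and $R_\nu$. The weight $\min(s,1-p)-(1-p)s$ gives $p-L(p)$, where $L$ is the Lorenz curve. We say that $w$ is of \emph{Gini type} if it is a multiple of $s(1-s)$, or equivalently a quadratic polynomial.

We identify a distribution with its density when it has one. Let $\D$ be the set of densities on $[0,\infty)$ with finite second moment. It is a complete separable metric space under
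\[
\|f-g\|=\int(1+x^2)|f(x)-g(x)|\,dx .
\]
For $M>1$ let $\D_M=\{F\in\D:\int x^2dF\le M\mu(F)^2\}$. The incomes $X_{ij}$ are independent with distribution $F\in\D$. We observe the per capita incomes $Y_i=T_i/m$, where $m\ge2$ is known and
\[
T_i=X_{i1}+\dots+X_{im},\qquad i=1,\dots,n .
\]
So $T_i$ has the convolution power $F^{*m}$ as its distribution. The minimax error over $\U\subset\D$ is
\[
\Risk_{n,m}(\U)=\inf_{\widehat I}\sup_{F\in\U}E_F|\widehat I-I_w(F)| .
\]
The letters $c,C$ denote positive constants that may change from line to line.

Let $W(F,G)=\int|F(x)-G(x)|\,dx$. This is also the supremum of $\int g\,d(F-G)$ over $1$-Lipschitz functions $g$. We have $|A_w(F)-A_w(G)|\le KW(F,G)$, and $|I_w|\le K$ on $\D$. For $F,G\in\D$,
\begin{equation}\label{ratio}
I_w(F)-I_w(G)=\frac{A_w(F)-A_w(G)-I_w(G)\{\mu(F)-\mu(G)\}}{\mu(F)},
\end{equation}
and therefore
\begin{equation}\label{lip}
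|I_w(F)-I_w(G)|\le \frac{2K\,W(F,G)}{\max\{\mu(F),\mu(G)\}} .
\end{equation}

Write $\varphi_u(t)=\int e^{itx}u(dx)$ for the Fourier transform of a measure or function $u$. Its support is the \emph{spectrum} of $u$. The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ gives the classical formula
\begin{equation}\label{gini}
S_2(F)=\tfrac12E|X_{11}-X_{12}|=\frac1{2\pi}\int\frac{1-|\varphi_F(t)|^2}{t^2}\,dt,
\end{equation}
valid for every $F$ on $\mathbb R$ with finite mean. We also use Poisson's inequality for bounded analytic functions (Garnett, 1981, Chapter II): if $u$ is a finite signed measure on $[0,\infty)$, then
\begin{equation}\label{poisson}
\log|\varphi_u(iy)|\le\frac1\pi\int\frac{y\log|\varphi_u(t)|}{t^2+y^2}\,dt,\qquad y>0 .
\end{equation}

Formula \eqref{gini} involves only the modulus of $\varphi_F$. Following Meister (2007), we estimate the modulus by $|\psi_n|^{1/m}$, where $\psi_n(t)=n^{-1}\sum_je^{itT_j}$. This leads to
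\[
\widehat S_2=\frac1{2\pi}\int\frac{1-|\psi_n(t)|^{2/m}}{t^2}\,dt,\qquad
\widehat R_2=\min\{1,\widehat S_2/\bar Y\},
\]
which has no tuning parameter.

\begin{theorem}\label{t1}
For fixed $m$ and $M$, $\sup_{F\in\D_M}E_F|\widehat R_2-R_2|$ is $O(n^{-1/2})$ if $m=2$ and $O(n^{-1/m}/\log n)$ if $m\ge3$.
\end{theorem}

\begin{proof}
By scale invariance take $\mu(F)=1$. Considering the cases $\widehat S_2\le\bar Y$ and $\widehat S_2>\bar Y$ gives $|\widehat R_2-R_2|\le|\widehat S_2-S_2|+|\bar Y-1|$. So it suffices to bound $E|\widehat S_2-S_2|$.

Put $\psi=\varphi_F^m$, $v=1-|\psi|^2$, $v_n=1-|\psi_n|^2$, $\lambda(dt)=t^{-2}dt$ and $\rho(x)=1-(1-x)^{1/m}-x/m$. Then
\[
2\pi(\widehat S_2-S_2)=\frac1m\int(v_n-v)\,d\lambda+\int\{\rho(v_n)-\rho(v)\}\,d\lambda .
\]
We have $\int v_n\,d\lambda=\pi n^{-2}\sum_{i,j}|T_i-T_j|$ and $\int v\,d\lambda=\pi E|T_1-T_2|\le2\pi m$. The variance of a U-statistic of degree two is at most $2/n$ times that of its kernel (Hoeffding, 1948). Hence the first term has expected modulus $O(n^{-1/2})$. The same variance bound for the kernel $1-\cos t(T_1-T_2)\in[0,2]$ gives $E(v_n-v)^2\le5v/n$.

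The function $\rho$ is bounded on $[0,1]$ and smooth on $[0,3/4]$, with $\rho'(0)=0$. So where $v\le1/2$,
\[
E|\rho(v_n)-\rho(v)|\le CE\{v|v_n-v|+(v_n-v)^2\}\le Cvn^{-1/2}.
\]
This region contributes $O(n^{-1/2})$.

The region $\{v>1/2\}$ has $\lambda$-measure at most $4\pi m$. Put $p=2/m\le1$, so that $|\rho(v_n)-\rho(v)|\le|v_n-v|+\big||\psi_n|^p-|\psi|^p\big|$. Since $E|\psi_n-\psi|^2\le1/n$ and $|x^p-y^p|\le\min\{|x-y|^p,y^{p-1}|x-y|\}$,
\[
E\big||\psi_n|^p-|\psi|^p\big|\le\min\{n^{-1/m},\,|\psi|^{p-1}n^{-1/2}\}.
\]
This completes the case $m=2$. For $m\ge3$, the part where $|\psi|\ge n^{-1/4}$ contributes $O(n^{-1/4-1/(2m)})=o(n^{-1/m}/\log n)$. For the rest, Jensen's inequality gives $\psi(iy)\ge e^{-my}$. Dividing \eqref{poisson} by $y$ and letting $y\downarrow0$, we obtain
\[
\int\log(1/|\psi|)\,d\lambda\le\pi m .
\]
Thus $\lambda\{|\psi|<n^{-1/4}\}\le4\pi m/\log n$, and this part contributes $O(n^{-1/m}/\log n)$.
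\end{proof}

For a general weight we estimate the whole distribution. Part (a) of the next lemma adapts the use of Jackson's theorem to pass from moments to the distance $W$, as in Kong and Valiant (2017).

\begin{lemma}\label{stab}
Fix $M$. Let $F,G\in\D_M$ satisfy $\max\{\mu(F),\mu(G)\}=1$ and $W(F^{*m},G^{*m})\le\varepsilon<1/2$. Put $L=\log(1/\varepsilon)$.
\begin{enumerate}
\item[(a)] $W(F,G)\le C/L$, where $C$ depends only on $m$ and $M$.
\item[(b)] $W(F,G)\to0$ along any sequence of such $(F,G,m,\varepsilon)$ with $\varepsilon\to0$ and $m=o(L^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The numbers $\varphi_F(iy)$ and $\varphi_G(iy)$ are at least $e^{-y}$, and their $m$-th powers differ by at most $y\varepsilon$. So they differ by at most $\varepsilon e^{my}$. By V.~A.~Markov's inequality, a polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[0,1]$ has coefficients no larger in modulus than those of the shifted Chebyshev polynomial of degree $d$. These moduli sum to at most $6^d$. Hence
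\begin{equation}\label{poly}
\Big|\int P(e^{-x/s})\,d(F-G)\Big|\le(6e^m)^d\varepsilon,\qquad s\ge1 .
\end{equation}

Let $g$ be $1$-Lipschitz with $g(0)=0$. Take integers $k\ge1$ and $J$ with $k\le2^J<2k$, and write
\[
g(x\wedge2^J)=g(x\wedge1)+\sum_{s=1,2,4,\dots,2^{J-1}}g_s(x),\qquad g_s(x)=g(x\wedge2s)-g(x\wedge s).
\]
Replacing $g(x)$ by $g(x\wedge2^J)$ changes its integral under $F$ or $G$ by at most $M/k$.

With $u=e^{-x/s}$ we have $g_s(x)=s(1-u)^2q_s(u)$. Here $q_s$ vanishes for $u\ge1/e$, and it is bounded and Lipschitz on $[0,1]$ with absolute constants. By Jackson's theorem, $q_s$ is uniformly within $C/k$ of a polynomial of degree at most $k$. The resulting error in $g_s(x)$ is at most $Cs(1-u)^2/k\le Cx^2/(sk)$. Likewise, $g(x\wedge1)$ is within $C/k$ of a polynomial in $e^{-x}$ of degree at most $k$. Summing over $s$ and using \eqref{poly},
\[
W(F,G)\le C/k+Ck(6e^m)^{k+2}\varepsilon .
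\]
Take $k=\lfloor cL\rfloor$ with $c$ small. If this is zero, use $W(F,G)\le2$.

(b) Let $t_0^2=\min(1,L/m)/(2M)$. For $|t|\le t_0$ we have $|\varphi_F(t)|^2\ge1-Mt^2\ge e^{-2Mt^2}$. So $|\varphi_F|^m\ge\sqrt\varepsilon$ and $|(\varphi_G/\varphi_F)^m-1|\le\sqrt\varepsilon$ on this interval. The ratio $\varphi_G/\varphi_F$ is continuous and equals $1$ at zero, so it is the principal root of its $m$-th power. Thus $|\varphi_F-\varphi_G|\le2\sqrt\varepsilon$ on $[-t_0,t_0]$ for small $\varepsilon$. Applying \eqref{poisson} to $(F-G)/2$ gives, for each $y>0$,
\[
\log\tfrac12|\varphi_F(iy)-\varphi_G(iy)|\le-\frac L\pi\arctan\frac{t_0}y\longrightarrow-\infty,
\]
because $Lt_0\to\infty$. Second moments are bounded, so every subsequence has a further subsequence along which $F$ and $G$ converge in $W$. The two limits have the same Laplace transform and hence coincide.
\end{proof}

\begin{theorem}\label{t2}
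Fix $w$ and $M$. For fixed $m$, $\Risk_{n,m}(\D_M)=O(1/\log n)$. If $m_n=o((\log n)^3)$, then $\Risk_{n,m_n}(\D_M)\to0$.
\end{theorem}

\begin{proof}
Let $H_n$ be the empirical distribution of the $T_i$, and fix a dense sequence in $\D_M$. Let $G$ be its first member with $W(G^{*m},H_n)\le2m\mu(G)n^{-1/4}$. Put $\widehat I=I_w(G)$, or $\widehat I=0$ if there is no such member.

With $H=F^{*m}$ and $\mu=\mu(F)$, we have $\bar H(x)\le\min\{1,Mm^2\mu^2/x^2\}$ and $E|H_n-H|\le\min\{2\bar H,(\bar H/n)^{1/2}\}$. Integration gives $EW(H_n,H)\le Cm\mu n^{-1/2}\log n$, with $C$ depending only on $M$. So $W(H_n,H)\le m\mu n^{-1/4}$ outside an event of probability $O(n^{-1/4}\log n)$. In that case $G$ exists, since every member close enough to $F$ qualifies, and
\[
W(G^{*m},F^{*m})\le3mn^{-1/4}\max\{\mu(F),\mu(G)\}.
\]
Rescale $F$ and $G$ together, apply Lemma \ref{stab} with $\varepsilon=3mn^{-1/4}$, and use \eqref{lip}. On the exceptional event the error is at most $2K$.
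\end{proof}

\section{Lower bounds for relative S-Gini indices}
In this section $m\ge2$ is fixed, and
\[
r_n=\begin{cases}n^{-1/2}&\text{if $w$ is of Gini type and $m=2$,}\\
n^{-1/m}/\log n&\text{if $w$ is of Gini type and $m\ge3$,}\\
1/\log n&\text{if $w$ is not of Gini type.}\end{cases}
\]
We show that $r_n$ cannot be improved on any non-empty open set $\U\subset\D$. Our examples add a small, narrow cluster of incomes to a member of $\U$.

Choose $F_*\in\U$ supported in an interval $[a_0,a_1]\subset(0,\infty)$. Choose $\eta\in(0,1)$ so small that
\begin{equation}\label{open}
(1-\eta)B+\eta P\in\U\quad\text{if } B,P\in\D,\ \|B-F_*\|\le\eta,\ \textstyle\int x^2dP\le a_1^2+1 .
\end{equation}
For $x_0\in[a_0,a_1]$ put $s_0=(1-\eta)\bar F_*(x_0)$ and
\[
w_0(s)=w(s_0+\eta s)-(1-s)w(s_0)-sw(s_0+\eta).
\]
If $w$ is of Gini type, then $w_0=\eta^2w$ and we fix any $x_0$. Otherwise $w$ fails to be a polynomial of degree at most two on some interval of length $\eta$. Since $s_0$ ranges over $[0,1-\eta]$, we can then fix $x_0$ so that $w_0$ is non-zero and not of Gini type.

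For a law $P$ and $b>0$, let $P^{[b]}$ be the law of $x_0+bZ$ with $Z\sim P$. In the next lemma all laws are on $\mathbb R$ and have finite means.

\begin{lemma}\label{local}
Let $b_j\to0$, let $B_j\to F_*$ weakly, and let $P,Q$ have the same mean. Put $F_j=(1-\eta)B_j+\eta P_j^{[b_j]}$ and $G_j=(1-\eta)B_j+\eta Q_j^{[b_j]}$. Then
\begin{multline*}
\Big|\frac{A_w(F_j)-A_w(G_j)}{b_j}-\{A_{w_0}(P)-A_{w_0}(Q)\}\Big|\\
\le KW(P_j,P)+KW(Q_j,Q)+o(1),
\end{multline*}
where the $o(1)$ term does not depend on $P_j,Q_j$.
\end{lemma}

\begin{proof}
Since $A_w$ is $K$-Lipschitz in $W$, we may take $P_j=P$ and $Q_j=Q$. The quotient is then
\[
\int\{w(s_j(z)+\eta\bar P(z))-w(s_j(z)+\eta\bar Q(z))\}\,dz,
\]
where $s_j(z)=(1-\eta)\bar B_j(x_0+b_jz)\to s_0$, because $F_*$ is continuous. The integrand is dominated by $K|\bar P-\bar Q|$. In the limit, the affine part removed from $w_0$ contributes a multiple of $\int(\bar P-\bar Q)=0$.
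\end{proof}

Next we construct two densities on $\mathbb R$ with the same $m$-th convolution power. We multiply an isolated part of the Fourier transform by $\omega=e^{2\pi i/m}$. This source of non-uniqueness is classical (Feller, 1971, Section XV.2a; see also Meister, 2007). What we need to show is that only weights of Gini type are insensitive to it.

The function
\[
\kappa(x)=\frac{x-\sin x}{x^3}=\frac14\int_{-1}^1(1-|t|)^2e^{-itx}dt
\]
is positive and comparable to $(1+x^2)^{-1}$. For $j=2,3$ let $f_j=\kappa^j/\int\kappa^j$. These densities have finite means, bounded derivatives and spectra in $[-3,3]$.

\begin{lemma}\label{phase}
Suppose $w$ is not of Gini type. There are $j\in\{2,3\}$ and complex Schwartz functions $u_1,u_2$, with disjoint compact spectra in $(3,\infty)$, such that
\[
p=f_j+\re(u_1+u_2)\quad\text{and}\quad q=f_j+\re(u_1+\omega u_2)
\]
are probability densities with the same mean and $A_w(p)\ne A_w(q)$.
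\end{lemma}

\begin{proof}
The means agree automatically, because the spectra of $u_1,u_2$ avoid zero. Suppose the lemma is false. Fix $j$, and let $S$ be the survival function of $f_j$.

We first compute a mixed derivative of $A_w$. Let $h_1,h_2$ be real Schwartz functions. For small $\alpha,\beta$, the function $S+\alpha h_1+\beta h_2$ is the survival function of the density $f=f_j-\alpha h_1'-\beta h_2'\ge f_j/2$. Let $x(s)$ be the inverse of this survival function, a diffeomorphism of $(0,1)$ onto $\mathbb R$. By dominated convergence,
\[
\partial_\alpha A_w(f)=\int w'(S+\alpha h_1+\beta h_2)h_1\,dx=\int_0^1w'(s)\frac{h_1}{f}(x(s))\,ds .
\]
Since $\partial_\beta x(s)=(h_2/f)(x(s))$, the $\beta$-derivative of $(h_1/f)(x(s))$ is the value of $(h_1h_2/f)'/f$ at $x(s)$. This is uniformly bounded. Hence
\[
\partial_\beta\partial_\alpha A_w(f)\big|_{\alpha=\beta=0}=\Lambda(h_1h_2),\qquad
\Lambda(\chi)=\int w'(S)\,(\chi/f_j)'\,dx .
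\]
As $1/f_j$ and its derivative grow at most polynomially, $\Lambda$ is a tempered distribution.

Let $z_1,z_2$ be Schwartz functions with disjoint compact spectra in $(3,\infty)$. Our supposition, with $u_1=-\alpha z_1'$ and $u_2=-\beta z_2'$, gives
\[
\Lambda\big(\re z_1\cdot\re\{(1-\omega)z_2\}\big)=0 .
\]
We may replace $z_1,z_2$ by any complex multiples, and $\omega\ne1$. So $\Lambda(z_1\bar z_2)=0$.

Let $\chi$ be a Schwartz function with compact spectrum avoiding zero. Let $\zeta$ be a real Schwartz function with compact spectrum and $\zeta(0)=1$. For large $\tau$ and small $\varepsilon$, the functions $z_1=e^{-i\tau x}\chi(x)$ and $z_2=e^{-i\tau x}\zeta(\varepsilon x)$ are admissible. As $\varepsilon\to0$, $z_1\bar z_2\to\chi$ in the Schwartz space, so $\Lambda(\chi)=0$. Thus the Fourier transform of $\Lambda$ is supported at zero, and $\Lambda$ is a polynomial $\Pi_j$.

Testing against $\chi=f_j\xi$ with $\xi\in C_c^\infty$ gives $(w'\circ S)'=-\Pi_jf_j$ as distributions. So $w$ is smooth on $(0,1)$ and
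\[
w''(S(x))=\Pi_j(x).
\]
The degree $d_j$ of $\Pi_j$ is at least $1$, since $w$ is not quadratic. It is at most $2j-2$, since $w'$ is bounded. As $S(x)\asymp x^{1-2j}$ for $x\to\infty$, we get $|w''(s)|\asymp s^{-d_j/(2j-1)}$ for $s\downarrow0$. This holds for both values of $j$, so $d_2/3=d_3/5$. That is impossible with $d_2\in\{1,2\}$.
\end{proof}

The densities of Lemma \ref{phase} charge the whole real line. The next proof turns them into income distributions, at the cost of a factor $\log n$.

\begin{theorem}\label{t3}
Fix $m\ge2$, $w$ and a non-empty open set $\U\subset\D$. There is $c>0$ such that, for all large $n$, some $F,G\in\U$ satisfy $|I_w(F)-I_w(G)|\ge cr_n$, while the laws of $(T_1,\dots,T_n)$ under $F$ and $G$ are within $1/4$ in total variation. Consequently, if $\U\subset\D_M$, then
\[
\Risk_{n,m}(\U)\asymp\Risk_{n,m}(\D_M)\asymp r_n .
\]
\end{theorem}

\begin{proof}
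Given the pair, every estimator has $E_F|\widehat I-I_w(F)|+E_G|\widehat I-I_w(G)|\ge\frac34cr_n$. This is Le Cam's two-point bound (see Tsybakov, 2009). The last assertion then follows from Theorems \ref{t1} and \ref{t2}. It remains to construct the pair.

Let $N$ be the least even integer with $N\ge2\log n$. For a fixed $\theta>0$ put
\[
\gamma_N(x)=\Big(\frac{\sin(\theta x/N)}{\theta x/N}\Big)^N .
\]
Then $0\le\gamma_N\le1$, $\gamma_N\to1$ pointwise, and $\gamma_N\le e^{-N}$ outside $J_N=[-eN/\theta,eN/\theta]$. Since $\gamma_N$ is the characteristic function of a law on $[-\theta,\theta]$, multiplication by it widens a spectrum by at most $\theta$ on each side. For a density $p$ with finite mean, let $p_N=p\gamma_N/\int p\gamma_N$. Then $p_N\to p$ in $L^1((1+|x|)dx)$, and conditioning $p_N$ on $J_N$ changes it by $O(e^{-N})$ in this norm.

In the first two cases below we choose densities $g,P,Q$ of this form, with $P,Q\le Cg$. We put $b=b_0/N$, let $B$ be the law of $X_*+bZ$ with independent $X_*\sim F_*$ and $Z\sim g$, and set
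\[
F'=(1-\eta)B+\eta P^{[b]},\qquad G'=(1-\eta)B+\eta Q^{[b]} .
\]
We define $F,G$ in the same way after conditioning $g,P,Q$ on $J_N$. All displacements are then at most $eb_0/\theta$. By \eqref{open} and continuity of translation in $L^1$, $F,G\in\U$ for a small fixed $b_0$. They differ from $F',G'$ by $O(e^{-N})=O(n^{-2})$ in total variation and in $W$. The laws of the samples therefore change by $O(1/n)$.

\emph{Case 1: $w$ is not of Gini type.} Apply Lemma \ref{phase} to $w_0$, and take $g=(f_j)_N$, $P=p_N$, $Q=q_N$. The interval $[-3,3]$, the spectra of $u_1,u_2$ and their reflections are five disjoint compact sets. Choose $\theta$ so that they remain disjoint after widening by $\theta$. Then $P$ and $Q$ have the same normalizing constant, and $\varphi_B(t)$ vanishes unless $bt$ lies in the central set. So, at each $t$, $\varphi_{G'}(t)$ equals $\varphi_{F'}(t)$ times $1$, $\omega$ or $\bar\omega$. Hence $(F')^{*m}=(G')^{*m}$, and the samples under $F$ and $G$ are within $O(1/n)$ in total variation.

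Lemma \ref{local} gives $|A_w(F)-A_w(G)|\ge cb$, while $\mu(F)-\mu(G)=o(b)$. By \eqref{ratio}, $|I_w(F)-I_w(G)|\ge c/\log n$.

\emph{Case 2: $w$ is of Gini type and $m\ge3$.} Take $\theta=1$, $g=P=(f_2)_N$ and $Q(x)=g(x)(1+\delta\cos7x)$, where $\delta^{2m}=1/(10n)$. The three terms of
\[
\varphi_Q(t)=\varphi_g(t)+\tfrac\delta2\varphi_g(t-7)+\tfrac\delta2\varphi_g(t+7)
\]
have disjoint supports. So $Q^{*m}(x)=P^{*m}(x)\{1+2(\delta/2)^m\cos7x\}$ as densities, and
\[
(G')^{*m}-(F')^{*m}=\eta^m\{(Q^{[b]})^{*m}-(P^{[b]})^{*m}\}.
\]
Since $(F')^{*m}\ge\eta^m(P^{[b]})^{*m}$ as measures, the likelihood ratio of one total is within $\delta^m$ of $1$. The chi-square divergence of the samples is at most $e^{1/10}-1$, so their total variation distance is below $1/5$.

The means of $F'$ and $G'$ agree. By \eqref{gini},
\[
S_2(F')-S_2(G')=\frac{\eta^2\delta^2b}{4\pi}\int_4^{10}\frac{|\varphi_g(t-7)|^2}{t^2}\,dt\ge c\,\frac{n^{-1/m}}{\log n},
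\]
because $\varphi_g\to\varphi_{f_2}$ uniformly. The change on passing to $F,G$ is negligible, and \eqref{ratio} gives the claim.

\emph{Case 3: $w$ is of Gini type and $m=2$.} Choose $F\in\U$ with density $h^2$, where $h\in C_c^\infty(0,\infty)$. Such densities are dense in $\D$. Let $G$ be its translate by $cn^{-1/2}$. The squared Hellinger distance is at most $c^2\int(h')^2/n$. So for small $c$ even the samples of $2n$ individual incomes are within $1/4$ in total variation. The two laws have the same positive $S_2$, and their means differ by $cn^{-1/2}$.
\end{proof}

The limit theorems for individual data concern a fixed distribution. Because Theorem \ref{t3} is local, it also restricts statements of that kind.

\begin{corollary}\label{ci}
Fix $m\ge2$ and $w$, and let $\varepsilon_n=o(r_n)$. For every sequence of closed confidence intervals $C_n$ based on $Y_1,\dots,Y_n$, there is a dense $G_\delta$ set of $F\in\D$ on which
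\[
\limsup_{n\to\infty}P_F\{I_w(F)\notin C_n\ \text{or}\ \operatorname{length}(C_n)>\varepsilon_n\}\ge\tfrac13 .
\]
In particular, for $\nu>1$, $\nu\ne2$ and $\gamma>0$, no estimator of $R_\nu$ has error $O_p(n^{-\gamma})$ at every $F\in\D$.
\end{corollary}

\begin{proof}
Call the displayed probability $\pi_n(F)$. Both $I_w(F)$ and the law of the sample, in total variation, are continuous in $F$. So $\pi_n$ is lower semicontinuous by Fatou's lemma, and the set $O_k=\bigcup_{n\ge k}\{\pi_n>1/3\}$ is open.

For large $n$, an interval of length at most $\varepsilon_n$ cannot contain both index values of the pair in Theorem \ref{t3}. Hence $\pi_n(F)+\pi_n(G)\ge3/4$, and $O_k$ meets every non-empty open set. By Baire's theorem, $\bigcap_kO_k$ is dense. For the last assertion, take intervals of half-width $n^{-\gamma/2}$ around the estimator.
\end{proof}

\section{Inference from large groups}
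We now show that the condition $m=o((\log n)^3)$ of Theorem \ref{t2} is necessary. A large group reveals $\varphi_F$ only near the origin. We therefore need distinct laws on $[0,\infty)$ whose characteristic functions agree there to high order, while their second moments stay bounded.

\begin{lemma}\label{flat}
Let $p,q\in C_c^\infty(0,\infty)$ be densities with the same mean, and let $\varepsilon>0$. There are $a\in(0,1]$, $C>0$ and $v\in C_c^\infty(0,\infty)$ with the following property. For every integer $k\ge1$ there are $P_k,Q_k\in\D$ with equal means, second moments at most $C$, $W(P_k,p)+W(Q_k,q)\le\varepsilon$, and
\[
|\varphi_{P_k}(t)-\varphi_{Q_k}(t)|\le|\varphi_v(t)|\min(1,k|t|/a)^k .
\]
\end{lemma}

\begin{proof}
For $j=2,\dots,5$ choose $\xi_j\in C_c^\infty(1,2)$ with $\int x^i\xi_j=\mathbf 1\{i=j\}$ for $0\le i\le5$. Put
\[
v(x)=p(x)-q(x)-\sum_{j=2}^5c_jD^{-j-1}\xi_j(x/D),\qquad c_j=\int x^j(p-q).
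\]
Then $\int(1+x)|v-p+q|=O(1/D)$, and the Schwartz function $\varphi_v$ has a zero of order at least six at the origin.

Let $\delta_0$ be the unit mass at zero and $\sigma$ the exponential law with rate $a/k$. Put $u=v*(\delta_0-\sigma)^{*k}$. This function is supported in $[0,\infty)$ and has all moments. Its transform is $\varphi_u=\varphi_v\Theta$, where
\[
\Theta(t)=\Big(\frac t{t+ia/k}\Big)^k,\qquad \Theta'(t)=\frac{ia}{t(t+ia/k)}\,\Theta(t).
\]
It follows that, uniformly in $k$ and $a\le1$,
\[
|\Theta|\le\min(1,k|t|/a)^k,\qquad|\Theta-1|\le a/|t|,\qquad|\Theta^{(j)}|\le Ca(1+t^{-2j})
\]
for $j=1,2,3$. The zero of $\varphi_v$ absorbs these singularities. So $\varphi_v(\Theta-1)$ and its first three derivatives have $L^2$ norms at most $C_Da$, where $C_D$ does not depend on $k$ or $a$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\int(1+x^2)|u-v|\le C\Big(\int(1+x^3)^2(u-v)^2\Big)^{1/2}\le C_D'a .
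\]

Let $z=u-p+q$, with positive and negative parts $z_\pm$. Taking $D$ large and then $a$ small makes $\int(1+x)|z|$ as small as we wish, with $\int x^2|z|$ bounded, uniformly in $k$. Also $\int z=0$ and $\int xu=0$. The densities
\[
P_k=\frac{p+z_+}{1+\int z_+},\qquad Q_k=\frac{q+z_-}{1+\int z_+}
\]
differ by $u/(1+\int z_+)$ and have all the stated properties.
\end{proof}

\begin{theorem}\label{t4}
Fix $w$, and let $\U$ be a non-empty open subset of $\D$ contained in $\D_M$. Then
\[
\Risk_{n,m_n}(\U)\to0\iff\Risk_{n,m_n}(\D_M)\to0\iff m_n=o((\log n)^3).
\]
The minimax error over $\U$ also stays bounded away from zero if the groups have unequal known sizes, all at least $c_1(\log n)^3$ for some $c_1>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{t2}, it is enough to prove the last assertion along any subsequence. Let $m\ge c_1(\log n)^3$ be the smallest group size, and put $k=\lfloor m^{1/3}\rfloor$. Take $F_*,\eta,x_0,w_0$ as in Section 3.

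Since $w_0\not\equiv0$, some two-point law on $(0,\infty)$ has $A_{w_0}\ne0$. By smoothing, so does some density $p\in C_c^\infty(0,\infty)$. Let $q$ be $p$ contracted by the factor $1/2$ about its mean. Then $A_{w_0}(p)-A_{w_0}(q)=A_{w_0}(p)/2$. Apply Lemma \ref{flat} with $\varepsilon=|A_{w_0}(p)|/(4K)$, and put
\[
F=(1-\eta)F_*+\eta P_k^{[b]},\qquad G=(1-\eta)F_*+\eta Q_k^{[b]} .
\]
These laws have the same mean. By \eqref{open} and Lemma \ref{local}, for every sufficiently small fixed $b$ and all $k$, they belong to $\U$ and satisfy $|I_w(F)-I_w(G)|\ge cb$.

Because $F_*$ has a density and a finite variance,
\[
\max(|\varphi_F|,|\varphi_G|)\le(1-\eta)|\varphi_{F_*}|+\eta\le\exp\{-c_0\min(t^2,1)\},
\]
where $c_0>0$ depends only on $F_*$ and $\eta$. For a group of size $l\ge m$ this gives
\begin{align*}
|\varphi_F^l(t)-\varphi_G^l(t)|&\le l\,|\varphi_v(bt)|\min(1,kb|t|/a)^k\,e^{-c_0l\min(t^2,1)/2}\\
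&\le l\,|\varphi_v(bt)|\,\Delta_l,
\end{align*}
where
\[
\Delta_l=(\beta m/l)^{k/2}+e^{-c_0l/2},\qquad\beta=b^2/(a^2c_0).
\]
Here we used $|t|^ke^{-c_0lt^2/2}\le\{k/(c_0l)\}^{k/2}$ and $k^3\le m$.

By Plancherel's theorem, the densities of $F^{*l}$ and $G^{*l}$ differ by at most $C_bl\Delta_l$ in $L^2$. Their means are $O(l)$. Use the Cauchy--Schwarz inequality on $[0,\Delta_l^{-2/3}]$ and Markov's inequality beyond it. The total variation distance is then at most
\[
C_b\,l\Delta_l^{2/3}\le C_b\,m\big(\beta^{k/3}+e^{-c_0m/3}\big)
\]
for large $m$ and all $l\ge m$.

Put $\Gamma=2c_1^{-1/3}$, and fix $b$ so small that $\beta\le e^{-6\Gamma}$. For large $n$ the last bound is at most $\exp(-\Gamma m^{1/3})\le n^{-2}$. The two samples are thus within $1/n$ in total variation, while the indices differ by a fixed amount. The two-point bound finishes the proof.
\end{proof}

\section{Conclusion}
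With individual incomes, a finite second moment suffices for root-$n$ estimation of every S-Gini index of order $\nu>1$. With averages over independent groups of a fixed size $m\ge2$, this extends to exactly one case, the Gini index with $m=2$. The Gini index keeps a polynomial rate for every fixed $m$ because its numerator depends only on the modulus of the characteristic function. Any other index in our class, apart from its multiples, also depends on the phase and has minimax rate $1/\log n$.

These results do not affect intervals for inequality between states, such as those of Sreelakshmi, Kattumannil and Sen (2017). They show that passing from such data to individuals needs assumptions beyond a bounded coefficient of variation. Without them, uniform consistency is lost once every group has at least a constant multiple of $(\log n)^3$ members.

Three restrictions should be kept in mind. Theorem \ref{t3} assumes equal group sizes. The examples in its first two cases have tall narrow peaks, so smoothness bounds may allow faster rates. The examples in Theorem \ref{t4} use unbounded incomes, so the threshold may differ under a known upper limit on income.

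\end{document}
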